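# A short convergence proof for the three-step Levenberg–Marquardt method with a nonmonotone line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amini and Rostami equipped Yang's three-step Levenberg–Marquardt (LM) method for $F(x)=0$ with a nonmonotone line search and an adaptive LM parameter. We give short, self-contained proofs of their global and biquadratic convergence theorems. If the Jacobian is Lipschitz continuous and is bounded on a level set, the gradient of $\|F\|^2$ tends to zero along the whole sequence of iterates. If $F$ and its Jacobian are Lipschitz continuous near a solution at which a local error bound holds, and one iterate comes close enough to that solution, then all later steps are unit steps and the iterates converge to a solution with Q-order four. The rate comes from one elementary lemma, applied three times. No singular value decomposition, matrix perturbation theory or constant rank theorem is needed.

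**Keywords:** Nonlinear equations, Levenberg–Marquardt method, Local error bound, Nonmonotone line search, Order of convergence.

## 1. Introduction

Let $F:\mathbf R^n\to\mathbf R^n$ be continuously differentiable with Jacobian $J$, and suppose that the system

$$F(x)=0 \tag{1}$$

has a nonempty solution set $X^*$. We use Euclidean norms and write $F_k=F(x_k)$, $J_k=J(x_k)$ and $\operatorname{dist}(x)=\operatorname{dist}(x,X^*)$. The Levenberg–Marquardt (LM) method computes its step at $x_k$ from

$$(J_k^TJ_k+\lambda_kI)d=-J_k^TF_k,\qquad \lambda_k>0. \tag{2}$$

Yamashita and Fukushima [12] showed that for $\lambda_k=\|F_k\|^2$ a local error bound can replace nonsingularity in the proof of quadratic convergence. Fan and Yuan [7] extended this to $\lambda_k=\|F_k\|^\delta$ with $\delta\in[1,2]$.

Once the matrix in (2) has been factorized, it is cheap to take further steps of the form

$$z=y-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF(y). \tag{3}$$

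Under the local error bound, Fan [5] obtained order three with two steps per iteration, Yang [13] order four with three steps, and Fan [6] order $m+1$ with $m$ steps. These methods use trust regions. Line search versions were given by Zhou [14] for two steps, building on Li and Fukushima [10], by Amini and Rostami [1] for three steps, and by Chen and Ma [4] for $m$ steps.

The proofs of these higher orders that we know rest on the singular value decomposition (SVD) of $J_k$. In [1], the argument uses the constant rank theorem of Behling and Iusem [3] and perturbation bounds for singular values. It passes through eight lemmas, several of which rely on [5, 13, 14], and refers to [13] for the rate itself.

Our aim is to prove the two theorems of [1], its Theorems 3.4 and 4.9, directly. The main point is that, near a solution at which the local error bound holds, each of the steps (3) satisfies

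$$\operatorname{dist}(z)\le K\operatorname{dist}(x_k)\operatorname{dist}(y). \tag{4}$$

Three steps therefore give order four. To prove (4), we write the linear system for $z$ in terms of the error $v=z-\bar z$, where $\bar z$ is a solution nearest to the *new* point $z$. The matrix $J_k$ may be singular, but the error bound makes it bounded below on this one vector $v$, and nothing more is needed. A chain of nested balls then keeps all points in the region where the assumptions hold, and also supplies the limit of the iterates.

Several ingredients are known. Our bound on the step length is the comparison argument of Yamashita and Fukushima [12]. Gaining one order per step with a frozen Jacobian is the classical pattern of Shamanskii's method [11]. The closest work in technique is that of Fischer [8] and of Behling and Fischer [2], who avoid the SVD for the *one-step* method by treating the optimality condition of the subproblem as a perturbed stationarity condition; see also the survey [9]. Our proof of (4) is an elementary version of that idea, adapted to a frozen matrix so that it can be iterated. The global proof uses the usual backtracking argument, as does [1]. In the arrangement given here it yields a full limit where [1] has a lower limit.

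Section 2 recalls the algorithm. Global convergence is proved in Section 3 and biquadratic convergence in Section 4. Section 5 shows by an example that the order four is exact.

## 2. The three-step Levenberg–Marquardt algorithm

The following is Algorithm 2.1 of [1], with the stopping tolerance set to zero so that its asymptotic behavior can be studied.

**Algorithm 2.1.**

**Input:** $x_0\in\mathbf R^n$; $\mu,\gamma,\sigma_1,\sigma_2>0$; $r,\rho\in(0,1)$; positive numbers $\epsilon_k$ with $\sum_k\epsilon_k\le\epsilon<\infty$. Start with $k=0$.

**Step 1.** Put $g_k=J_k^TF_k$ and stop if $g_k=0$. Otherwise put

$$\lambda_k=\mu\|F_k\|^{\min\{1,\,1/\|F_k\|\}},\qquad M_k=J_k^TJ_k+\lambda_kI. \tag{5}$$

**Step 2.** Compute

$$\begin{aligned}
d_{1k}&=-M_k^{-1}J_k^TF_k, & y_k&=x_k+d_{1k},\\
d_{2k}&=-M_k^{-1}J_k^TF(y_k), & z_k&=y_k+d_{2k},\\
d_{3k}&=-M_k^{-1}J_k^TF(z_k), & s_k&=d_{1k}+d_{2k}+d_{3k}.
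\end{aligned}$$

**Step 3.** If

$$\|F(x_k+s_k)\|\le\rho\|F_k\|, \tag{6}$$

put $d_k=s_k$ and $\alpha_k=1$, and go to Step 5.

**Step 4.** Put

$$d_k=\begin{cases}s_k&\text{if } g_k^Ts_k\le-\gamma,\\ d_{1k}&\text{otherwise,}\end{cases} \tag{7}$$

and let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ with

$$\|F(x_k+\alpha d_k)\|^2\le(1+\epsilon_k)\|F_k\|^2-\sigma_1\alpha^2\|d_k\|^2-\sigma_2\alpha^2\|F_k\|^2. \tag{8}$$

**Step 5.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

**Remark 2.1.** If the algorithm does not stop at $x_k$, then $F_k\ne0$. Hence $M_k$ is positive definite, and (8) holds for all small $\alpha>0$ by continuity. So every iteration is well defined.

## 3. Global convergence

Let $\Omega_0=\{x:\|F(x)\|\le e^{\epsilon/2}\|F_0\|\}$.

**Assumption 3.1.** $J$ is Lipschitz continuous, with constant $L$, and is bounded on $\Omega_0$.

The first condition is the standing hypothesis of [1, Section 1], and the second follows from Assumption 3.1 of [1]. The first gives

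$$\|F(x_k+s)-F_k-J_ks\|\le L\|s\|^2. \tag{9}$$

**Theorem 3.1.** *Under Assumption 3.1, Algorithm 2.1 either stops at a point with $J_k^TF_k=0$ or satisfies*

$$\lim_{k\to\infty}\|J_k^TF_k\|=0.$$

*Proof.* Suppose that the algorithm does not stop. Each of (6) and (8) gives $\|F_{k+1}\|^2\le(1+\epsilon_k)\|F_k\|^2$. Thus $\|F_k\|^2/\prod_{i<k}(1+\epsilon_i)$ is nonincreasing, while the product increases to a limit that is at most $e^\epsilon$. Hence $x_k\in\Omega_0$, the matrices $J_k$ are bounded, and $\|F_k\|$ has a limit $\ell$. If $\ell=0$, we are done.

Let $\ell>0$. Then $\|F_{k+1}\|/\|F_k\|\to1$. So (6) fails for all large $k$, and (8) gives

$$\sigma_2\alpha_k^2\le1+\epsilon_k-\|F_{k+1}\|^2/\|F_k\|^2\longrightarrow0.$$

By (5), $\lambda_k$ has a positive limit, so $M_k$ and $M_k^{-1}$ are bounded. Using (9), we see in turn that $d_{1k}$, $F(y_k)$, $d_{2k}$, $F(z_k)$ and $d_{3k}$ are bounded. Hence $d_k$ is bounded.

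For large $k$ we have $\alpha_k<1$, so the step length $\beta_k=\alpha_k/r$ violates (8). Together with (9), this gives

$$\|F_k\|^2-O(\beta_k^2)\le\|F(x_k+\beta_kd_k)\|^2=\|F_k\|^2+2\beta_kg_k^Td_k+O(\beta_k^2).$$

Thus $-g_k^Td_k\le C\beta_k$ for a constant $C$. Since $\beta_k\to0$, the first case of (7) is impossible for large $k$. Therefore $d_k=-M_k^{-1}g_k$ for large $k$, and

$$\|g_k\|^2\le\|M_k\|\,g_k^TM_k^{-1}g_k\le C\|M_k\|\beta_k\longrightarrow0.\qquad\square$$

**Remark 3.1.** We used (9) only to bound $F(y_k)$ and $F(z_k)$ and to expand $F$ along the segment from $x_k$ to $x_k+\beta_kd_k$. The proof in [1] applies Lipschitz conditions on a neighborhood of $\Omega_0$ at these same points. If one assumes, as that proof tacitly does, that they lie in a neighborhood on which $F$ and $J$ are Lipschitz continuous, then our proof needs no Lipschitz condition outside it.

## 4. Biquadratic convergence

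This section is independent of Section 3 and uses the local assumption of [1].

**Assumption 4.1.** There are $x^*\in X^*$ and constants $b,c,L>0$ such that, on $N=\{x:\|x-x^*\|\le b\}$, both $F$ and $J$ are Lipschitz continuous with constant $L$ and the local error bound holds:

$$\|F(x)\|\ge c\operatorname{dist}(x),\qquad x\in N. \tag{10}$$

For each point $x$, let $\bar x$ be a nearest point of the closed set $X^*$, and define the ball

$$B(x)=\{u:\|u-x\|\le5\operatorname{dist}(x)\}.$$

If $B(x)\subset N$, then $x,\bar x\in N$, and so

$$c\operatorname{dist}(x)\le\|F(x)\|\le L\operatorname{dist}(x). \tag{11}$$

Put $K=20L(\mu+5L)/c^2$, and fix $t_0>0$ so small that

$$Lt_0\le1,\quad 10Lt_0\le c,\quad 25L^2t_0\le3\mu c,\quad Kt_0\le\tfrac12,\quad L(Kt_0)^3\le\rho c. \tag{12}$$

**Definition 4.1.** A point $x$ is *admissible* if $\operatorname{dist}(x)\le t_0$ and $B(x)\subset N$.

In particular, every $x$ with $\|x-x^*\|\le\min\{t_0,b/6\}$ is admissible.

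**Lemma 4.1.** *Let Assumption 4.1 hold and let $x$ be admissible, with $t=\operatorname{dist}(x)>0$. Put $A=J(x)$ and $\lambda=\mu\|F(x)\|$. If $B(y)\subset B(x)$ and*

$$z=y-(A^TA+\lambda I)^{-1}A^TF(y),$$

*then*

$$\operatorname{dist}(z)\le Kt\operatorname{dist}(y)\qquad\text{and}\qquad B(z)\subset B(y).$$

*Proof.* Put $\eta=5Lt$. By (11) and (12), we have $\eta\le c/2$, $\eta^2\le3\lambda$ and $\lambda\le\mu Lt$. Also $\|A\|\le L$, since $x$ is interior to $N$. On the ball $B(x)$ we have $\|J(\cdot)-A\|\le\eta$, so integration along a segment gives

$$\|F(u)-A(u-p)\|\le\eta\|u-p\|\qquad\text{for } u\in B(x),\ p\in B(x)\cap X^*. \tag{13}$$

The step $z-y$ minimizes $\|F(y)+Ah\|^2+\lambda\|h\|^2$ over $h$. Comparing it with $h=\bar y-y$ and using (13), we get

$$\lambda\|z-y\|^2\le(\eta^2+\lambda)\operatorname{dist}(y)^2\le4\lambda\operatorname{dist}(y)^2.$$

Hence $\|z-y\|\le2\operatorname{dist}(y)$. It follows that $\operatorname{dist}(z)\le3\operatorname{dist}(y)$ and $\|y-\bar z\|\le5\operatorname{dist}(y)$. In particular, $z$ and $\bar z$ lie in $B(y)\subset B(x)$.

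Now let $v=z-\bar z$, so that $\|v\|=\operatorname{dist}(z)$. By (13) and the error bound at $z$,

$$\|Av\|\ge\|F(z)\|-\eta\|v\|\ge\tfrac c2\|v\|. \tag{14}$$

The definition of $z$ can be rewritten as

$$(A^TA+\lambda I)v=\lambda(y-\bar z)-A^T\big[F(y)-A(y-\bar z)\big].$$

Take the inner product with $v$, and use (14) on the left and (13) on the right:

$$\tfrac{c^2}{4}\|v\|^2\le(\lambda+L\eta)\|y-\bar z\|\,\|v\|\le5L(\mu+5L)\,t\operatorname{dist}(y)\,\|v\|.$$

This is the first assertion. Since $Kt\le\frac12$, it also gives

$$\|z-y\|+5\operatorname{dist}(z)\le\left(2+\tfrac52\right)\operatorname{dist}(y)\le5\operatorname{dist}(y),$$

which proves the second. $\square$

**Theorem 4.2.** *Let Assumption 4.1 hold, and suppose that some iterate $x_{k_0}$ of Algorithm 2.1 is admissible. Then the step $s_k$ is accepted in Step 3 at every iteration $k\ge k_0$. Either the algorithm stops at a solution of (1), or the iterates converge to a point $\hat x\in X^*$ and*

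$$\|x_{k+1}-\hat x\|\le5K^3\|x_k-\hat x\|^4,\qquad k\ge k_0.$$

*Proof.* Let $x_k$ be admissible and put $t=\operatorname{dist}(x_k)$. If $t=0$, the algorithm stops at a solution. If $t>0$, then $g_k\ne0$, for otherwise Lemma 4.1 with $x=y=x_k$ would give $z=x_k$ and $t\le t/2$. Moreover $\|F_k\|\le Lt\le1$, so $\lambda_k=\mu\|F_k\|$.

Apply Lemma 4.1 with $x=x_k$ and, in turn, $y=x_k$, $y=y_k$ and $y=z_k$. For $w=x_k+s_k$ this gives

$$B(w)\subset B(z_k)\subset B(y_k)\subset B(x_k),\qquad \operatorname{dist}(w)\le(Kt)^3t\le t/8.$$

So $w$ is admissible. By (11) and (12),

$$\|F(w)\|\le L(Kt)^3t\le\rho ct\le\rho\|F_k\|.$$

Thus (6) holds and $x_{k+1}=w$.

By induction, if the algorithm does not stop, the closed balls $B(x_k)$, $k\ge k_0$, are nested and their radii tend to zero. Their common point $\hat x$ is the limit of $x_k$, and it lies in $X^*$ because $\operatorname{dist}(x_k)\to0$. Since $\hat x\in B(x_{k+1})$,

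$$\|x_{k+1}-\hat x\|\le5\operatorname{dist}(x_{k+1})\le5K^3\operatorname{dist}(x_k)^4\le5K^3\|x_k-\hat x\|^4.\qquad\square$$

**Remark 4.1.** Theorem 4.9 of [1] is stated under Assumption 4.1 alone, but its proof uses convergence of the iterates to the solution (see the proofs of Lemmas 4.2 and 4.8 there). Some such hypothesis is necessary, since Assumption 4.1 says nothing about $F$ outside $N$. Ours is weaker than $x_k\to x^*$: an admissible iterate exists as soon as $x^*$ is an accumulation point of $\{x_k\}$. One also exists if $\operatorname{dist}(x_k)\to0$ and the iterates stay in a ball about $x^*$ of radius less than $b$.

**Remark 4.2.** Applying Lemma 4.1 $m$ times gives $\operatorname{dist}(x_{k+1})\le K^m\operatorname{dist}(x_k)^{m+1}$ for the $m$-step iteration with unit steps and $\lambda_k=\mu\|F_k\|$, started at an admissible point. The same nested balls then give the Q-order $m+1$ known from [4, 6].

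## 5. An example

The algorithm is unchanged, so we refer to [1] for numerical experiments and only check that the exponent in Theorem 4.2 cannot be raised.

Let $F(\xi,\zeta)=(\xi,0)$ on $\mathbf R^2$. The Jacobian is singular everywhere, the solutions form the line $\xi=0$, and Assumption 4.1 holds with $c=L=1$. Each step (3) leaves $\zeta$ fixed and multiplies $\xi$ by $\lambda_k/(1+\lambda_k)$. For small $\xi_0\ne0$ we therefore have

$$\xi_{k+1}=\left(\frac{\mu|\xi_k|}{1+\mu|\xi_k|}\right)^3\xi_k,\qquad \frac{|\xi_{k+1}|}{|\xi_k|^4}\longrightarrow\mu^3>0,$$

and the order is exactly four.

Here $\|d_{1k}\|/\operatorname{dist}(x_k)\to1$, so the estimate $\|d_{1k}\|=o(\operatorname{dist}(x_k))$ in Lemma 4.3(a) of [1] has to be read with $O$ in place of $o$. Our proofs do not use that lemma.

## Conclusions

Under a local error bound and Lipschitz continuity of $F$ and $J$, the local analysis of the three-step LM method reduces to the single estimate (4), which follows from one comparison in the LM subproblem and one inner product. Acceptance of the unit step, convergence of the iterates and Q-order four all follow once an iterate is close enough to the solution. For a Lipschitz Jacobian that is bounded on the level set, the line search drives $J_k^TF_k$ to zero along the whole sequence.
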